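# A Sharp Censoring Threshold for Continuous-Time Policy Evaluation with Unknown Lévy Process Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a value function can be learned when the dynamics are driven by Brownian and $2\alpha$-stable noise and the large increments are missing from the data. The drift, both diffusion coefficients, the exponent $\alpha$ and the censoring rule beyond a threshold are all unknown. For smooth periodic coefficients in any dimension, and every sufficiently small time step $\Delta t$, we prove that the central part of the transition law determines the dynamics exactly. We then find the minimax risk of policy evaluation up to constants, jointly in the sample size, the time step and the threshold. The risk changes character at $\alpha=1/2$. For $\alpha>1/2$, a threshold of order $\sqrt{\Delta t}$ already gives the uncensored rate. For $\alpha<1/2$, the critical threshold is asymptotic to $\sqrt{4\Lambda(1-2\alpha)\Delta t\log(1/\Delta t)}$, where $\Lambda$ bounds the ordinary diffusion coefficient. Below it, every method loses. Above it, our estimator attains the optimal asymptotic variance for uncensored paths observed in continuous time.

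## 1. Introduction

Many reinforcement learning problems concern systems that evolve in continuous time, are recorded at discrete times, and occasionally undergo very large shocks. Ye, Tian and Zhu [18] model the state under a fixed policy by
$$dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t+\sigma(X_{t-})\,dL_t^\alpha ,\tag{1.1}$$
where $W$ is a Wiener process and $L^\alpha$ is an independent isotropic $2\alpha$-stable process. The quantity of interest is the value function
$$V(x)=\mathbb E_x\int_0^\infty e^{-\beta t}r(X_t)\,dt .$$
With $D_{\rm o}=\frac12\Sigma\Sigma^T$ and $D_{\rm f}=|\sigma|^{2\alpha}$, it solves
$$(\beta-\mathcal L)V=r,\qquad \mathcal L=b\cdot\nabla+D_{\rm o}:\nabla^2-D_{\rm f}(-\Delta)^\alpha .\tag{1.2}$$

A central difficulty identified in [18] is censoring. Increments beyond a cutting threshold $\mathtt{CT}$ may be partly or wholly absent, because they were not recorded or were removed to stabilize the fit. The authors propose a tail correction and show numerically that it matters most for small $\alpha$. They also prove that the error in $V$ is controlled by the error in the coefficients, and leave the coefficient error open. This raises a basic question. Do censored data determine $V$, and how much of the tail can be lost before the accuracy deteriorates?

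A heuristic calculation suggests the answer. After division by $\sqrt{\Delta t}$, an increment has a density that is roughly a Gaussian plus $\Delta t^{1-\alpha}|z|^{-d-2\alpha}$. In the window $|z|\le\rho$, the information about the second term is concentrated at the edge, where the Gaussian is smallest. Up to powers of $\rho$ it equals $\Delta t^{2-2\alpha}e^{\rho^2/4\Lambda}$ when $D_{\rm o}=\Lambda I$. The information about the drift is only of order $\Delta t$, with or without censoring. Censoring should therefore be harmless as soon as the first quantity exceeds the second. We prove this in the nonparametric model, with the exact logarithmic factors.

Our contributions are the following.

1. *Exact and stable recovery from censored data.* The law of an increment, conditioned on lying in a window of radius comparable to $\sqrt{\Delta t}$, determines $(b,D_{\rm o},D_{\rm f},\alpha)$ with a global Lipschitz estimate. The resulting estimator has no time-discretization bias.
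2. *The minimax risk of policy evaluation.* We prove matching upper and lower bounds for every sample size, every small $\Delta t$, and every threshold from order $\sqrt{\Delta t}$ to infinity.
3. *Full efficiency above the critical threshold.* In this regime neither censoring, nor discrete sampling, nor ignorance of the noise coefficients increases the asymptotic variance.

**Related work.** Policy evaluation from discretely sampled diffusions is analyzed in [19, 20], for uncensored data and with errors that are powers of $\Delta t$. Inference for diffusions at a fixed time step is developed in [8, 14]. Our use of Duhamel's formula as an exact linear identity for a difference of coefficients follows Nickl [14].

Estimation of a stable component in the presence of Brownian noise is studied in [1, 2, 5, 11, 15], and state-dependent jumps are treated in [10, 12]. These methods use the large increments. For stable jumps, the threshold that best separates jumps from Brownian increments is asymptotic to $\sqrt{4D_{\rm o}(1-\alpha)\Delta t\log(1/\Delta t)}$ [7]. Our critical threshold lies strictly below it. Truncated Gaussian samples are treated in [6]. Huang [9] estimates the drift of a diffusion whose state, rather than whose increment, is censored. We know of no earlier minimax result for (1.1) with censored increments.

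Several ingredients come from this literature. Amorino and Gloter [3] use ratios of exact truncated moments to remove discretization bias in parametric drift estimation. Mies [11] uses exact moments of test functions that vanish near the origin. Identifying the exponent by dilating a test function appears in [1, 11], and the logarithmic cost of estimating scale and exponent together appears in [4, 11]. Multiscale minimum-distance fitting goes back to Nemirovski [13]. The new steps are the inversion of the censored moment map for variable coefficients, uniformly in $\Delta t$, and the sharp analysis at the edge of the window, where the Gaussian part still dominates.

Section 2 describes the model and the data. Section 3 constructs the estimators and states the theorems. Section 4 derives the critical threshold, and Section 5 concludes. The proofs are in Appendices A–C.

## 2. Problem Setting

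The process (1.1) lives in $\mathbb R^d$. As in [18, Theorem 3.1], its coefficients and the reward are $2\pi$-periodic. We give $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ its normalized Lebesgue measure and write $\|\cdot\|_k$ for the norm of $H^k(\mathbb T^d)$. We write $B_t$ for the open ball of radius $t$ about the origin, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

Fix an integer $s\ge 2d+10$, a reward $r\in C^s(\mathbb T^d)$, and constants
$$\beta,\rho_0>0,\qquad 0<\lambda<\min(1,\Lambda),\qquad M>\max(1,\Lambda),\qquad 0<\alpha_-<\alpha_+<1 .$$
The positive constants $c,C,\Delta_0$ below depend only on these data and on $d$.

Let $\mathcal F$ be the set of $\Theta=(b,D_{\rm o},D_{\rm f},\alpha)$ such that every entry of $b,D_{\rm o},D_{\rm f}$ has $C^s$ norm at most $M$, the matrix $D_{\rm o}$ is symmetric, and
$$\lambda I\le D_{\rm o}\le\Lambda I,\qquad D_{\rm f}\ge\lambda,\qquad \alpha\in[\alpha_-,\alpha_+].$$
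We take $\Sigma=(2D_{\rm o})^{1/2}$ and $\sigma=D_{\rm f}^{1/2\alpha}$. These are Lipschitz, so (1.1) is well posed. Its transition kernel is denoted by $P_t^\Theta(x,dy)$.

**Censored data.** Let $\mathcal U$ be the set of probability densities $\mu\ge\lambda$ on $\mathbb T^d$ with $\|\mu\|_{C^s}\le M$. A starting point $x\in(0,2\pi]^d$ is drawn from an unknown $\mu\in\mathcal U$, and the process moves to $y\in\mathbb R^d$ in time $\Delta t$. The pair is retained with an unknown probability $w(x,y)\in[0,1]$. We assume only that $w$ is measurable and
$$w(x,y)=1\quad\text{if }|y-x|\le\mathtt{CT}.$$
We observe $n$ independent retained pairs $(x_i,y_i)$, with law
$$c_w^{-1}\,\mu(x)\,dx\,P^\Theta_{\Delta t}(x,dy)\,w(x,y),\tag{2.1}$$
where $c_w$ is the normalizing constant. Nothing is recorded about the lost pairs, not even their number. The rule $w$ covers complete removal of the tail, the partial filtering used in [18], and uncensored data.

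Throughout, we set
$$h=\sqrt{\Delta t},\qquad \ell=\log(1/\Delta t),\qquad \rho=\mathtt{CT}/h,\qquad Z_i=(y_i-x_i)/h,$$
and assume $\rho\in[\rho_0,\infty]$. The results are expressed through
$$\mathcal I_\alpha=\mathcal I_\alpha(\rho)=\Delta t^{2-2\alpha}\rho^{-d-4\alpha-6}e^{\rho^2/4\Lambda},\qquad \mathcal I_\alpha^*=\min\{\mathcal I_\alpha,\ \Delta t^{1-\alpha}\ell^{-4}\},\tag{2.2}$$
with $\mathcal I_\alpha(\infty)=\infty$. For small $\Delta t$,
$$\rho\ge\sqrt{4\Lambda\ell}\quad\Longrightarrow\quad\mathcal I_\alpha\ge\Delta t^{1-\alpha}.\tag{2.3}$$
For smaller $\rho$ we have $h\rho<1$. In both cases $\mathcal I_\alpha^*$ is increasing in $\alpha$.

## 3. Estimation Methods

We first recover $\Theta$ by matching moments that censoring does not affect. We then solve (1.2) with the recovered coefficients.

### 3.1. Coefficient Recovery

Fix a smooth radial function $0\le\chi_0\le1$ that equals $1$ on $B_{1/8}$ and is supported in $B_{1/4}$. Put $\chi=\chi_0(\cdot/\rho_0)$. For a test function $g$, define
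$$m_g^\Theta(x)=\mathbb E_x\,g\Big(\frac{X_{\Delta t}-x}{h}\Big),\qquad \phi_g^\Theta=\frac{m_g^\Theta}{m_\chi^\Theta},\qquad S_g=\frac1n\sum_{i=1}^n g(Z_i)\,\delta_{x_i}.$$
If $g$ is supported in $B_\rho$, then $\mathbb ES_g=c_w^{-1}\mu\, m_g^\Theta$. Hence $S_g-\phi_g^\Theta S_\chi$ has mean zero, whatever $\mu$ and $w$ are.

We use two groups of test functions. The *core functions* $g_1,\dots,g_J\in C_c^\infty(B_{\rho_0})$ are chosen in Lemma A.5 and do not depend on $n$, $\Delta t$ or $\rho$. The *edge functions* are
$$G_1(z)=\psi\big(R(|z|-R)\big),\qquad G_2=R^{-2}z\cdot\nabla G_1,\qquad R=\min\{\rho,\sqrt{4\Lambda\ell}\},$$
where $0\le\psi\in C_c^\infty((-1,0))$ and $\int\psi=1$. They are used only when $R\ge R_1$, for a constant $R_1\ge2$ chosen in Lemma A.6. That lemma bounds their second moments by a multiple of
$$v_\alpha=R^{d-2}e^{-R^2/4\Lambda}+h^{2-2\alpha}R^{-2\alpha-2},$$
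which is increasing in $\alpha$.

Let $\Pi_K$ be the projection onto the Fourier modes $p\in\mathbb Z^d$ with $|p|\le K$. Define
$$\|f\|_{\mathcal B}=\sup_{K\ge1}K^{-d/2}\|\Pi_Kf\|_0,\qquad \|f\|_*=\|(1-h^2\Delta)^{-1}f\|_{\mathcal B}.$$
Point masses have finite $\mathcal B$ norm. A dyadic decomposition gives
$$\|f\|_{-d}\le C\|f\|_{\mathcal B},\qquad \|f\|_{-d-2}\le C\|f\|_*.\tag{3.1}$$
For a family $F=(F_g)$ indexed by the test functions, put
$$\|F\|_{(\alpha)}=\sum_{j=1}^J\|F_{g_j}\|_{\mathcal B}+v_\alpha^{-1/2}\sum_{i=1}^2\|F_{G_i}\|_{\mathcal B},$$
omitting the second sum if $R<R_1$. For two parameters $\Theta_1,\Theta_2$, the prefix $\delta$ denotes the value at $\Theta_1$ minus the value at $\Theta_2$. We set
$$\operatorname{dist}_\alpha(\Theta_1,\Theta_2)=\|\delta D_{\rm o}\|_*+\sqrt{\Delta t}\,\|\delta b\|_*+\sqrt{\mathcal I_\alpha^*}\,\big(|\delta\alpha|+\ell^{-1}\|\delta D_{\rm f}\|_*\big).$$

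**Theorem 3.1 (Stability under Censoring).** *The core functions and the constants $R_1,\Delta_0,C$ can be chosen so that, for all $\Delta t\le\Delta_0$, all $\rho\ge\rho_0$ and all $\Theta_1,\Theta_2\in\mathcal F$ with $\alpha_1\le\alpha_2$,*
$$\operatorname{dist}_{\alpha_2}(\Theta_1,\Theta_2)\le C\,\|\phi^{\Theta_1}-\phi^{\Theta_2}\|_{(\alpha_2)}.$$
*In particular, the laws $P_{\Delta t}^\Theta(x,\cdot)$ conditioned on $|y-x|\le\rho_0\sqrt{\Delta t}$, for $x\in(0,2\pi]^d$, determine $\Theta$ within $\mathcal F$.*

Let $\widehat\Theta\in\mathcal F$ minimize, up to an additive error $n^{-1/2}$, the criterion
$$\mathcal Q(\Theta')=\big\|(S_g-\phi_g^{\Theta'}S_\chi)_g\big\|_{(\alpha')}.$$
The criterion is a continuous function of $((\phi_g^{\Theta'})_g,\alpha')$, which ranges over a subset of a separable space. We may therefore choose $\widehat\Theta$ measurably from a fixed countable set.

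**Theorem 3.2 (Coefficient Recovery Error).** *For all $n\ge1$, $\Delta t\le\Delta_0$ and $\rho\ge\rho_0$, uniformly in $\Theta\in\mathcal F$, $\mu\in\mathcal U$ and $w$,*
$$\mathbb E\operatorname{dist}_\alpha(\Theta,\widehat\Theta)^2\le C/n .$$

No relation between $n$ and $\Delta t$ is required. In particular, the estimator is consistent at a fixed time step.

### 3.2. Policy Evaluation

Let $\widehat V$ solve (1.2) with parameter $\widehat\Theta$, and define
$$\mathcal E_\alpha=\min\Big\{1,\ \frac1{\sqrt{n\Delta t}}+\frac{\ell}{\sqrt{n\,\mathcal I_\alpha}}\Big\}.\tag{3.2}$$

**Theorem 3.3 (Minimax Policy Evaluation Error).** *Let $n\ge1$, $\Delta t\le\Delta_0$ and $\rho\ge\rho_0$.*

(a) *Uniformly in $\Theta\in\mathcal F$, $\mu\in\mathcal U$ and $w$,*
$$\mathbb E\|\widehat V-V\|_{-d}\le C\,\mathcal E_\alpha .$$
*If $n\le\Delta t^{-s}$, the same bound holds in $L^2$ for $d\le3$, and in $L^\infty$ for $d=1$.*

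(b) *Suppose that $r$ is not constant, $\mu=1$ and $w=\mathbf 1_{\{|y-x|\le\mathtt{CT}\}}$. For every $\alpha\in[\alpha_-,\alpha_+]$ and every estimator $\widetilde V$,*
$$\sup_{\Theta'\in\mathcal F,\ |\alpha'-\alpha|\le1/\ell}\mathbb E_{\Theta'}\|\widetilde V-V_{\Theta'}\|_{-d}\ge c\,\mathcal E_\alpha .$$
*If $\rho\le\sqrt{4\Lambda\ell}$, every estimator of the exponent has maximal expected error at least $c\min\{\ell^{-1},(n\mathcal I_\alpha)^{-1/2}\}$ over the same set.*

We have $\mathcal E_{\alpha'}\asymp\mathcal E_\alpha$ when $|\alpha'-\alpha|\le1/\ell$. Thus (3.2) is the minimax risk, and one estimator attains it for every $\alpha$. The $H^{-d}$ norm measures the error in the policy value $\int V\nu$, uniformly over initial densities $\nu$ in a ball of $H^d$. The lower bound also holds in every stronger norm.

### 3.3. Efficient Estimation of the Policy Value

Fix a probability density $\nu\in C^s(\mathbb T^d)$, and put
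$$\Psi(\Theta)=\int V\nu,\qquad U=(\beta-\mathcal L^*)^{-1}\nu,\qquad \sigma_*^2=2\int\frac{U^2}{\mu}\,\nabla V^TD_{\rm o}\nabla V .$$
Define $\widehat U$ in the same way from $\widehat\Theta$. Let $\widehat\mu\in\mathcal U$ be a measurable minimizer of $\|\widehat\mu-S_{\chi_0(\cdot/R)}\|_{\mathcal B}$ up to an error $n^{-1/2}$. With $G(z)=z\chi_0(z/R)$, set
$$\widehat\Psi=\int\widehat V\nu+\frac1{nh}\sum_{i=1}^n\frac{\widehat U\,\nabla\widehat V}{\widehat\mu}(x_i)\cdot\Big(G(Z_i)-\phi_G^{\widehat\Theta}(x_i)\chi(Z_i)\Big).$$

**Theorem 3.4 (Efficiency).** *Fix $\mu\in\mathcal U$, and fix $\Theta\in\mathcal F$ such that the entries of $b$ have $C^s$ norm less than $M$. Suppose that*
$$\Delta t\to0,\qquad n\Delta t\to\infty,\qquad\rho\to\infty,\qquad\frac{\mathcal I_\alpha}{\ell^2\Delta t}\to\infty .$$
*Then, for any sequence of censoring rules,*
$$\sqrt{n\Delta t}\,\big(\widehat\Psi-\Psi(\Theta)\big)\Longrightarrow\mathcal N(0,\sigma_*^2).$$
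*The estimator is regular, in the sense that the same limit holds when the true drift is $b+k/\sqrt{n\Delta t}$ for any smooth periodic $k$.*

*Moreover, $\sigma_*^2$ is the smallest asymptotic variance of a regular estimator that observes $n$ independent uncensored paths started from $\mu$ continuously on $[0,\Delta t]$, and that knows $D_{\rm o}$, $D_{\rm f}$, $\alpha$ and $\mu$.*

## 4. The Censoring Threshold

Let $\Delta t\to0$ and $n\Delta t\to\infty$. By Theorem 3.3, the uncensored risk is of order $(n\Delta t)^{-1/2}$. Censoring preserves this order if and only if $\mathcal I_\alpha\gtrsim\ell^2\Delta t$. There are three cases.

**The case $\alpha>1/2$.** Every window $\mathtt{CT}\ge\rho_0\sqrt{\Delta t}$ gives the uncensored rate. Every window with $\mathtt{CT}/\sqrt{\Delta t}\to\infty$ gives full efficiency.

**The case $\alpha=1/2$.** The transition occurs at $\mathtt{CT}^2\sim8\Lambda\,\Delta t\log\ell$.

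**The case $\alpha<1/2$.** Define
$$\mathtt{CT}_*^2=4\Lambda\,\Delta t\,\Big[(1-2\alpha)\,\ell+\Big(\frac d2+2\alpha+5\Big)\log\ell\Big].$$
If $(\mathtt{CT}^2-\mathtt{CT}_*^2)/\Delta t\to+\infty$, Theorem 3.4 applies. If this ratio tends to $-\infty$, the minimax risk divided by the uncensored risk tends to infinity. For instance, if $\mathtt{CT}^2=4\Lambda\theta\,\Delta t\,\ell$ with $0<\theta<1-2\alpha$, the effective sample size falls from $n\Delta t$ to $n\Delta t^{2-2\alpha-\theta+o(1)}$.

**Example 4.1.** Let $b=0$, $D_{\rm o}=\Lambda I$, $D_{\rm f}=1$ and $\alpha<1/2$. Let $f$ be the density of the scaled increment, and let $\gamma$ be its density without jumps. Fourier inversion gives $\|f-\gamma\|_\infty\le C\Delta t^{1-\alpha}$, so
$$\sup_{|z|\le\rho}|f/\gamma-1|\le C\Delta t^{1-\alpha}e^{\rho^2/4\Lambda}.$$
Take $\rho^2=4\Lambda\theta\ell$ with $1-2\alpha<\theta<1-\alpha$. The right side tends to zero, so no single increment in the window can be recognized as a jump. Nevertheless, the policy value is estimated with full efficiency.

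## 5. Conclusion

Censored increments determine the dynamics (1.1) exactly, and (3.2) gives the cost of censoring for policy evaluation. The greater difficulty observed for small $\alpha$ in [18] has an information-theoretic counterpart: a window of Brownian size is enough precisely when $\alpha>1/2$.

The theorems require a small time step, independent pairs and an exactly stable jump law. The last assumption is what links the centre of the transition law to its tail. Our estimator is defined by a nonconvex minimization, and we make no claim about its computational cost. Whether the tail correction iteration of [18] can be modified to attain (3.2) remains open.

## References

[1] Y. Aït-Sahalia and J. Jacod. Estimating the degree of activity of jumps in high frequency data. *Ann. Statist.* 37, 2009.

[2] Y. Aït-Sahalia and J. Jacod. Identifying the successive Blumenthal–Getoor indices of a discretely observed process. *Ann. Statist.* 40, 2012.

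[3] C. Amorino and A. Gloter. Contrast function estimation for the drift parameter of ergodic jump diffusion process. *Scand. J. Stat.* 47, 2020.

[4] A. Brouste and H. Masuda. Efficient estimation of stable Lévy process with symmetric jumps. *Stat. Inference Stoch. Process.* 21, 2018.

[5] A. D. Bull. Near-optimal estimation of jump activity in semimartingales. *Ann. Statist.* 44, 2016.

[6] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

[7] J. E. Figueroa-López and C. Mancini. Optimum thresholding using mean and conditional mean squared error. *J. Econometrics* 208, 2019.

[8] E. Gobet, M. Hoffmann and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32, 2004.

[9] Y. Huang. Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088.

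[10] Y. Li and J. Duan. Nonlocal Kramers–Moyal formulas and data-driven discovery of stochastic dynamical systems with multiplicative Lévy noise. arXiv:2601.19223.

[11] F. Mies. Rate-optimal estimation of the Blumenthal–Getoor index of a Lévy process. *Electron. J. Stat.* 14, 2020.

[12] F. Mies. Estimation of state-dependent jump activity and drift for Markovian semimartingales. arXiv:1811.06351.

[13] A. Nemirovski. Topics in non-parametric statistics. In *Lecture Notes in Math.* 1738, Springer, 2000.

[14] R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52, 2024.

[15] M. Reiß. Testing the characteristics of a Lévy process. *Stochastic Process. Appl.* 123, 2013.

[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[17] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

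[18] Q. Ye, X. Tian and Y. Zhu. A robust model-based approach for continuous-time policy evaluation with unknown Lévy process dynamics. arXiv:2504.01482.

[19] Y. Zheng et al. Beyond Bellman: high-order generator regression for continuous-time policy evaluation. arXiv:2604.18972.

[20] Y. Zhu. PhiBE: a PDE-based Bellman equation for continuous time policy evaluation. arXiv:2405.12535.

## Appendix A. Proof of Theorem 3.1

We write the difference of two moment functions as a linear operator applied to the difference of the coefficients. We then invert this operator, first on the core functions and then on the edge functions.

Write $a=D_{\rm o}$ and $a[\xi]=\xi^Ta\xi$. Let $\gamma_a$ be the Gaussian density with characteristic function $e^{-a[\xi]}$, and put $\gamma_a(g)=\int g\gamma_a$. Then $\gamma_a(z)\le Ce^{-|z|^2/4\Lambda}$. For a Schwartz function, write
$$g(z)=\int\widehat g(\xi)e^{i\xi\cdot z}d\xi,\qquad [g]=\int\langle\xi\rangle^4|\widehat g(\xi)|\,d\xi .$$
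Set $N=2d+2$, $\kappa=\min(\alpha_-,1-\alpha_+)$ and $\epsilon=h^{2-2\alpha}$. Then
$$h+\epsilon\le2h^\kappa\sqrt\epsilon,\qquad h^\kappa R^C\to0\ \text{ as }h\to0.\tag{A.1}$$
The functions $q(\xi)=|\xi|^{2\alpha}$ and $q(\xi)=|\xi|^{2\alpha}\log|\xi|$ are $\kappa$-Hölder near zero and have gradient $O(|\xi|)$ for $|\xi|\ge1$. Hence
$$|q(\xi+hp)-q(\xi)|\le Ch^\kappa\langle\xi\rangle^2\langle p\rangle^2.\tag{A.2}$$
For monomials of degree at most two, (A.2) holds with $h$ in place of $h^\kappa$. We always assume that $h$ is sufficiently small.

For a symbol $\mathsf k(x,\eta)$ on $\mathbb T^d\times\mathbb R^d$, define
$$\operatorname{Op}(\mathsf k)e^{ip\cdot x}=\mathsf k(x,hp)e^{ip\cdot x},\qquad|\mathsf k|_N=\sup_\eta\|\mathsf k(\cdot,\eta)\|_N .$$

**Lemma A.1.** *In the operator norm on $\mathcal B$,*
$$\|\operatorname{Op}(\mathsf k)\|\le C|\mathsf k|_N,\qquad\|\operatorname{Op}(\mathsf k')\operatorname{Op}(\mathsf k)-\operatorname{Op}(\mathsf k'\mathsf k)\|\le Ch\,|\nabla_\eta\mathsf k'|_N|\mathsf k|_N .$$
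*In particular, $\|Ff\|_{\mathcal B}\le C\|F\|_N\|f\|_{\mathcal B}$.*

*Proof.* Expand $\mathsf k=\sum_pe^{ip\cdot x}\mathsf k_p(\eta)$, so that $|\mathsf k_p|\le C\langle p\rangle^{-N}|\mathsf k|_N$. On $\mathcal B$, a Fourier multiplier has norm at most its supremum, and multiplication by $e^{ip\cdot x}$ has norm at most $(1+|p|)^{d/2}$. Summing over $p$ gives the first bound. The operator in the second bound has symbol
$$\sum_{p,p'}e^{i(p+p')\cdot x}\big(\mathsf k'_{p'}(\eta+hp)-\mathsf k'_{p'}(\eta)\big)\mathsf k_p(\eta).$$
The same argument applies to it because $N>3d/2+1$. ∎

For $\zeta\in\mathbb R^d$, put $\mathsf P=\mathsf P_\zeta=\zeta-ih\nabla$. On periodic functions define
$$A_\zeta=h^2e^{-i\zeta\cdot x/h}\mathcal L\,e^{i\zeta\cdot x/h}=-\sum_{i,j}a_{ij}\mathsf P_i\mathsf P_j+ih\,b\cdot\mathsf P-\epsilon D_{\rm f}|\mathsf P|^{2\alpha}.$$
This is an elliptic operator with a perturbation of lower order. It generates an analytic semigroup on $H^k$ for $0\le k\le s-1$. By Itô's formula,
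$$\Phi_t(x,\xi):=(e^{tA_\xi}1)(x)=\mathbb E_x\,e^{i\xi\cdot(X_{th^2}-x)/h},\qquad m_g=\int\widehat g(\xi)\,\Phi_1(\cdot,\xi)\,d\xi .$$

**Lemma A.2.** *Let $\Omega_t(\zeta)=e^{-\lambda t|\zeta|^2/16}+\langle\zeta\rangle^{-2}$. For $0\le t\le1$ and integers $0\le k\le s-4$,*
$$\|e^{tA_\zeta}f\|_k\le C\,\Omega_t(\zeta)\|f\|_{k+2},\tag{A.3}$$
$$\|e^{tA_\zeta}f-e^{-ta[\zeta]}f\|_k\le C(h+\epsilon)\,\Omega_t(\zeta)\|f\|_{k+4}.\tag{A.4}$$

*Proof.* For $k\le s-1$, equip $H^k$ with the equivalent inner product $\sum_{|\mathbf j|\le k}\varsigma^{2|\mathbf j|}(\partial^{\mathbf j}u,\partial^{\mathbf j}u')_0$. Leibniz's rule gives $\operatorname{Re}(aF,F)_k\ge(\lambda-C\varsigma)\|F\|_k^2$ for vector fields $F$. Fix $\varsigma$ so that $C\varsigma\le\lambda/4$.

The operators $\mathsf P_j$ are symmetric, and their commutators with the coefficients are $O(h)$ on $H^k$. The second-order part of $\operatorname{Re}(A_\zeta u,u)_k$ is therefore at most
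$$-\tfrac34\lambda\|\mathsf Pu\|_k^2+Ch\|\mathsf Pu\|_k\|u\|_k .$$
The drift part is at most $Ch\|\mathsf Pu\|_k\|u\|_k$. Write $|\mathsf P|^{2\alpha}$ as $1+\sum_j\mathsf P_j^2$ times a multiplier bounded by one. Moving one factor $\mathsf P_j$ across the inner product bounds the nonlocal part by $C\epsilon(\|\mathsf Pu\|_k+\|u\|_k)^2$. Thus
$$\operatorname{Re}(A_\zeta u,u)_k\le-\tfrac\lambda2\|\mathsf Pu\|_k^2+C\|u\|_k^2 .$$
It follows that $u=e^{tA_\zeta}f$ satisfies $\|u\|_k\le C\|f\|_k$ for $k\le s-1$. This proves (A.3) for bounded $\zeta$.

For large $\zeta$, we have $|\zeta+hp|\ge|\zeta|/2$ unless $|p|\ge|\zeta|/2$. Hence
$$\|\mathsf Pu\|_k^2\ge\tfrac14|\zeta|^2\|u\|_k^2-C|\zeta|^{-2}\|u\|_{k+2}^2 ,$$
and so
$$\frac d{dt}\|u\|_k^2\le-\frac\lambda8|\zeta|^2\|u\|_k^2+C|\zeta|^{-2}\|f\|_{k+2}^2 .$$
Gronwall's inequality gives (A.3).

Next put
$$E_\zeta=A_\zeta+a[\zeta]=ih(2a\zeta\cdot\nabla+b\cdot\zeta)+h^2(a:\nabla^2+b\cdot\nabla)-\epsilon D_{\rm f}|\mathsf P|^{2\alpha}.\tag{A.5}$$
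We have $\|E_\zeta f\|_{k+2}\le C(h+\epsilon)\langle\zeta\rangle^2\|f\|_{k+4}$ and $\|e^{-ta[\zeta]}\|_{C^s}\le Ce^{-\lambda t|\zeta|^2/2}$. By Duhamel's formula, the difference in (A.4) equals
$$\int_0^te^{(t-t')A_\zeta}E_\zeta\big(e^{-t'a[\zeta]}f\big)\,dt'.$$
Now use (A.3) and the bound $\langle\zeta\rangle^2\int_0^t\Omega_{t-t'}(\zeta)e^{-\lambda t'|\zeta|^2/2}dt'\le C\Omega_t(\zeta)$. ∎

**Lemma A.3.** *For every Schwartz function $g$,*
$$\|m_g-\gamma_a(g)\|_N\le C(h+\epsilon)[g].\tag{A.6}$$
*If $g$ is even, then*
$$\big\|m_g-\gamma_a(g)+\epsilon D_{\rm f}\,\gamma_a\big((-\Delta)^\alpha g\big)\big\|_N\le C\epsilon h^\kappa[g].\tag{A.7}$$

*Proof.* The first bound follows from (A.4) with $f=1$. Applying (A.4) again inside Duhamel's formula gives, in $H^N$,
$$\Phi_1=e^{-a[\xi]}+\int_0^1e^{-(1-t)a[\xi]}E_\xi\big(e^{-ta[\xi]}\big)dt+O\big((h+\epsilon)^2\langle\xi\rangle^2\big).$$
The first term of (A.5) contributes a function that is odd in $\xi$. Its integral against the even function $\widehat g$ vanishes. By (A.1) and (A.2), the other two terms and the remainder contribute
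$$-\epsilon D_{\rm f}|\xi|^{2\alpha}e^{-a[\xi]}+O(\epsilon h^\kappa\langle\xi\rangle^2).$$
Integration against $\widehat g$ gives (A.7). ∎

By (A.6), $m_\chi\ge c$ and $\|m_\chi\|_N+\|1/m_\chi\|_N\le C$. Consequently $c\le c_w\le1$.

We now choose coordinates for the difference of two parameters. For a scale $1\le\tau\le\sqrt{4\Lambda\ell}$, define
$$\mathcal J_\alpha g(z)=\mathrm{p.v.}\!\int\frac{\tau^{2\alpha}\big(g(y)-g(z)\big)}{|y-z|^{d+2\alpha}}\,dy=-\frac{\tau^{2\alpha}}{c_\alpha}(-\Delta)^\alpha g(z),\qquad\iota_\alpha=c_\alpha h^2(h\tau)^{-2\alpha}.$$
Here $c_\alpha>0$ is the normalizing constant of the fractional Laplacian, which is smooth in $\alpha$. Then
$$-h^{2-2\alpha}(-\Delta)^\alpha=\iota_\alpha\mathcal J_\alpha,\qquad\ell/2\le\partial_\alpha\log\iota_\alpha\le2\ell .\tag{A.8}$$

Let $\Theta_1,\Theta_2\in\mathcal F$ with $\alpha_1\le\alpha_2$. When comparing them, we take $\epsilon=h^{2-2\alpha_2}$, the larger of the two values. Let $\mathcal J'$ be the average of $\partial_\alpha\mathcal J_\alpha$ over $[\alpha_1,\alpha_2]$, or its value at $\alpha_1$ if the exponents coincide. Then
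$$\iota_{\alpha_1}D_{\rm f,1}\mathcal J_{\alpha_1}-\iota_{\alpha_2}D_{\rm f,2}\mathcal J_{\alpha_2}=u_1\mathcal J_{\alpha_1}+u_2\mathcal J',$$
where
$$u_1=\iota_{\alpha_1}D_{\rm f,1}-\iota_{\alpha_2}D_{\rm f,2},\qquad u_2=\delta\alpha\;\iota_{\alpha_2}D_{\rm f,2}.$$
Let $(\theta_l,\mathcal D_l)$ run through the *local pairs*
$$\big((2-\mathbf 1_{i=j})\,\delta a_{ij},\ \partial_i\partial_j\big)\quad(i\le j),\qquad(h\,\delta b_i,\ \partial_i),$$
and the two *nonlocal pairs* $(u_1,\mathcal J_{\alpha_1})$ and $(u_2,\mathcal J')$. Let $q_l$ be the Fourier symbol of $\mathcal D_l$, and put $\tilde\theta_l=(1-h^2\Delta)^{-1}\theta_l$. With superscripts indicating the parameter,
$$A_\xi^1-A_\xi^2=\sum_l\theta_l\,q_l(\mathsf P_\xi).$$

Finally, define the following symbols in $(x,\eta)$:
$$T(\xi)=\langle\eta\rangle^2\int_0^1e^{-ta_1[\xi+\eta]-(1-t)a_2[\xi]}\,dt,\qquad\mathcal T(z)=(2\pi)^{-d}\int T(\xi)e^{-i\xi\cdot z}d\xi,$$
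$$\mathsf k^0_{g,l}=\int\widehat g(\xi)\,q_l(\xi)\,T(\xi)\,d\xi=\int\mathcal D_lg(z)\,\mathcal T(z)\,dz .$$

**Lemma A.4.** *There is an exact identity*
$$\delta m_g=\sum_l\operatorname{Op}(\mathsf k_{g,l})\,\tilde\theta_l,\tag{A.9}$$
*in which $|\mathsf k_{g,l}-\mathsf k^0_{g,l}|_N$ is at most $C(h+\epsilon)[g]$ for the local pairs and at most $Ch^\kappa\tau^2[g]$ for the nonlocal pairs. Moreover,*
$$|T(\xi)|_N+|\nabla_\eta T(\xi)|_N\le C\langle\xi\rangle^2,\qquad|\mathcal T(z)|_N\le Ce^{-|z|^2/5\Lambda},\qquad\int\mathcal T\,dz=T(0)\ge c .\tag{A.10}$$

*Proof.* Duhamel's formula gives
$$\Phi_1^1-\Phi_1^2=\sum_l\int_0^1e^{tA^1_\xi}\big(\theta_l\,q_l(\mathsf P_\xi)\Phi^2_{1-t}\big)\,dt .$$
Also $e^{tA_\xi}(e^{ip\cdot x}f)=e^{ip\cdot x}e^{tA_{\xi+hp}}f$. Expanding $\theta_l$ in a Fourier series therefore gives (A.9), with
$$\mathsf k_{g,l}=\langle\eta\rangle^2\int\widehat g(\xi)\int_0^1e^{tA^1_{\xi+\eta}}\,q_l(\mathsf P_\xi)\Phi^2_{1-t}(\cdot,\xi)\,dt\,d\xi .$$

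Put $\epsilon_l=h+\epsilon$ for local pairs and $\epsilon_l=h^\kappa\tau^2$ for nonlocal pairs. By (A.2), and by (A.4) with $k=N+4$,
$$\big\|q_l(\mathsf P_\xi)\Phi^2_{1-t}-q_l(\xi)e^{-(1-t)a_2[\xi]}\big\|_{N+2}\le C\epsilon_l\langle\xi\rangle^2 .$$
By (A.3) and (A.4), the innermost integrand in $\mathsf k_{g,l}$ then differs from $q_l(\xi)e^{-ta_1[\xi+\eta]-(1-t)a_2[\xi]}$ by at most $C\epsilon_l\langle\xi\rangle^2\Omega_t(\xi+\eta)$ in $H^N$. The error bounds follow from
$$\langle\eta\rangle^2\int_0^1\Omega_t(\xi+\eta)\,dt\le C\langle\eta\rangle^2\langle\xi+\eta\rangle^{-2}\le C\langle\xi\rangle^2 .$$

The same inequality gives the first bound in (A.10). Indeed, differentiating the exponential in $T$ only produces powers of $\sqrt t\,|\xi+\eta|$ and $\sqrt{1-t}\,|\xi|$, which the exponential absorbs. The lower bound on $T(0)$ follows from $a_1\le\Lambda I$.

To bound $\mathcal T$, put $\bar a=ta_1+(1-t)a_2$ and $\tilde a=(ta_2^{-1}+(1-t)a_1^{-1})^{-1}\ge\lambda I$. Completing the square gives
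$$\mathcal T(z)=\langle\eta\rangle^2\int_0^1\gamma_{\bar a}(z)\,e^{i\xi_t\cdot z}\,e^{-t(1-t)\tilde a[\eta]}\,dt,\qquad\xi_t=t\eta+t(1-t)\,\bar a^{-1}(a_1-a_2)\eta .$$
Derivatives in $x$ produce only powers of $\langle z\rangle$ and of $\sqrt{t(1-t)}\,|\eta|$. These are absorbed by the two Gaussian factors. Finally, $\langle\eta\rangle^2\int_0^1e^{-\lambda t(1-t)|\eta|^2/2}dt\le C$. ∎

The observable ratios are related to (A.9) by the identity
$$m_\chi^1\,\delta\phi_g=\delta m_g-\phi_g^2\,\delta m_\chi .\tag{A.11}$$
We treat $\delta m_\chi$ as one more unknown.

**Lemma A.5.** *There are real functions $g_1,\dots,g_J\in C_c^\infty(B_{\rho_0})$, depending only on the fixed data, such that for $\tau=1$,*
$$\|\delta m_\chi\|_{\mathcal B}+\sum_l\|\theta_l\|_*\le C\sum_j\|\delta\phi_{g_j}\|_{\mathcal B}.$$

*Proof.* To each $g\in C_c^\infty(B_{\rho_0})$ attach the row vector
$$\Big(-\frac{\gamma_{a_2}(g)}{\gamma_{a_2}(\chi)},\ (\mathsf k^0_{g,l})_l\Big).$$
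Regard it as a function of $\eta$, of two matrices $\lambda I\le a_1,a_2\le\Lambda I$, and of $\alpha_1\le\alpha_2$ in $[\alpha_-,\alpha_+]$. It does not depend on $h$.

If $|\eta|\to\infty$ and $\eta/|\eta|\to\omega$, evaluating the integral in $t$ shows that $T(\xi)\to e^{-a_2[\xi]}/a_1[\omega]$. By (A.10) and dominated convergence, each row extends continuously to the compact parameter set obtained by adding the sphere at infinity in $\eta$.

Fix a point of this compact set. Suppose that a complex vector $(y_0,(y_l))$ is annihilated by the rows of all $g$. Then
$$F(\xi)=T(\xi)\sum_ly_lq_l(\xi)-y_0\,\frac{e^{-a_2[\xi]}}{\gamma_{a_2}(\chi)}$$
satisfies $\int\widehat gF=0$ for all $g\in C_c^\infty(B_{\rho_0})$. So the Fourier transform of $F$ vanishes on $B_{\rho_0}$. Since $F$ has Gaussian decay, that transform is entire, and $F=0$.

All the $q_l$ vanish at $\xi=0$, so $y_0=0$. Since $T>0$, it follows that $\sum_l y_lq_l=0$. The $q_l$ consist of the monomials $\xi_i\xi_j$ and $\xi_i$, up to constant factors, together with two further functions. These two span $\{|\xi|^{2\alpha_1},|\xi|^{2\alpha_2}\}$ if $\alpha_1<\alpha_2$, and $\{|\xi|^{2\alpha_1},|\xi|^{2\alpha_1}\log|\xi|\}$ otherwise. Parity and growth along rays show that the $q_l$ are linearly independent. Hence every $y_l$ is zero.

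At each point, finitely many rows therefore have full column rank, and they keep it in a neighbourhood. By compactness there are $g_1,\dots,g_J$ whose rows form a matrix $\mathsf K$ with $\mathsf K^*\mathsf K\ge cI$ everywhere. Insert $a_i=a_i(x)$. By (A.10), the left inverse $\mathsf K^\dagger=(\mathsf K^*\mathsf K)^{-1}\mathsf K^*$ satisfies $|\mathsf K^\dagger|_N+|\nabla_\eta\mathsf K^\dagger|_N\le C$.

By (A.6), (A.9) and (A.11),
$$(m_\chi^1\,\delta\phi_{g_j})_j=\big(\operatorname{Op}(\mathsf K)+O(h^\kappa)\big)(\delta m_\chi,\tilde\theta),$$
where the error is in operator norm on $\mathcal B$. Apply $\operatorname{Op}(\mathsf K^\dagger)$. By Lemma A.1, the operator on the right becomes the identity plus $O(h^\kappa)$. The error is absorbed for small $h$. ∎

**Lemma A.6.** *For $R\ge2$, every $\Theta\in\mathcal F$ and $i=1,2$,*
$$\sup_x m_{G_i^2}^\Theta(x)\le Cv_\alpha,\qquad\|\phi_{G_i}^\Theta\|_N\le C\sqrt{v_\alpha}.\tag{A.12}$$
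*There is a constant $R_1$ such that, for $R\ge R_1$ and $\tau=R$,*
$$\|u_1\|_*+\|u_2\|_*\le CR^4\sqrt{v_{\alpha_2}}\;\|\delta\phi\|_{(\alpha_2)}.\tag{A.13}$$

*Proof.* Take $\tau=R$. The $G_i$ are even and bounded. They are supported in the shell $R-1/R<|z|<R$, whose volume is of order $R^{d-2}$. Every fixed Schwartz seminorm of $G_i$ and of $G_i^2$ is $O(R^C)$. Also
$$\int G_1=\omega_dR^{d-2}\big(1+O(R^{-2})\big),$$
where $\omega_d$ is the area of the unit sphere.

For $|z|\le R/2$,
$$\mathcal J_\alpha G_1(z)=R^{-d}\int G_1(y)\Big(\frac{|y-z|}R\Big)^{-d-2\alpha}dy .$$
In this integral, $|y-z|/R$ lies in $[1/4,3/2]$ and equals $1+O(\langle z\rangle/R)$. A derivative in $z$ gains a factor $1/R$. Therefore
$$|R^2\mathcal J_\alpha G_1-\omega_d|+R^2|\partial_\alpha\mathcal J_\alpha G_1|+R^2\sum_{j=0}^1|z\cdot\nabla\partial_\alpha^j\mathcal J_\alpha G_1|\le CR^{-1}\langle z\rangle^C.\tag{A.14}$$
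This also holds for $|z|\ge R/2$, after increasing $C$, because the left side is always $O(R^C\langle z\rangle)$. The same argument gives $|\mathcal J_\alpha(G_i^2)(z)|\le CR^{-2}\langle z\rangle^C$.

Since $(R-1/R)^2\ge R^2-2$, we have $\gamma_a(G_i^2)\le CR^{d-2}e^{-R^2/4\Lambda}$. Then (A.7), (A.8) and (A.1) give
$$m_{G_i^2}\le CR^{d-2}e^{-R^2/4\Lambda}+C\iota_\alpha R^{-2}+C\epsilon h^\kappa R^C\le Cv_\alpha .$$
Next, $\sqrt{v_\alpha}$ dominates both $R^{(d-2)/2}e^{-R^2/8\Lambda}$ and $\sqrt\epsilon\,R^{-2}$. By (A.1),
$$R^Ce^{-(R-1)^2/5\Lambda}+(h+\epsilon)R^C\le C\sqrt{v_\alpha}.\tag{A.15}$$
By (A.6), $\|m_{G_i}\|_N$ is at most a constant times the left side of (A.15). This completes (A.12). In the same way, Lemma A.4 and (A.15) give
$$|\mathsf k_{G_i,l}|_N\le C\sqrt{v_{\alpha_2}}\quad\text{for the local pairs.}\tag{A.16}$$

For the nonlocal pairs, homogeneity of $\mathcal J_\alpha$ gives
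$$R^4\mathcal J_\alpha G_2=(2\alpha+z\cdot\nabla)\,R^2\mathcal J_\alpha G_1 .$$
We combine this identity and its derivative in $\alpha$ with (A.14) and Lemma A.4. The matrix of the symbols $\mathsf k_{g,l}$, with rows $g=R^2G_1,\ R^4G_2$ and columns the two nonlocal pairs, equals
$$\omega_d\,T(0)\begin{pmatrix}1&0\\2\alpha_1&2\end{pmatrix}+O(R^{-1}+h^\kappa R^C)$$
in the norm $|\cdot|_N$. By (A.10), the inverse of the leading term and its $\eta$-gradient are bounded in that norm. Choose $R_1$ large and then $h$ small. By Lemma A.1, the corresponding operator is bounded below on $\mathcal B$.

By (A.9) and (A.11), its value at $(1-h^2\Delta)^{-1}(u_1,u_2)$ has components
$$R^{2i}\Big(m_\chi^1\,\delta\phi_{G_i}+\phi_{G_i}^2\,\delta m_\chi-\sum_{l\ \rm local}\operatorname{Op}(\mathsf k_{G_i,l})\tilde\theta_l\Big),\qquad i=1,2.$$
The local $\theta_l$ do not depend on $\tau$. So Lemma A.5, (A.12) and (A.16) bound each bracket by $C\sqrt{v_{\alpha_2}}\|\delta\phi\|_{(\alpha_2)}$. This proves (A.13). ∎

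**Proof of Theorem 3.1.** The zeroth Fourier coefficient of $u_2$ gives $\lambda\,\iota_{\alpha_2}|\delta\alpha|\le\|u_2\|_*$. Moreover,
$$\delta D_{\rm f}=\frac{u_1}{\iota_{\alpha_2}}+\Big(1-\frac{\iota_{\alpha_1}}{\iota_{\alpha_2}}\Big)D_{\rm f,1},\qquad0\le1-\frac{\iota_{\alpha_1}}{\iota_{\alpha_2}}\le2\ell\,|\delta\alpha|,$$
by (A.8). For any admissible $\tau$, it follows that
$$\iota_{\alpha_2}\big(|\delta\alpha|+\ell^{-1}\|\delta D_{\rm f}\|_*\big)\le C\big(\|u_1\|_*+\|u_2\|_*\big).$$

Lemma A.5 controls $\|\delta D_{\rm o}\|_*+h\|\delta b\|_*$ in all cases. If $R<R_1$, then $\rho_0\le\rho<R_1$. With $\tau=1$ we then have $\iota_{\alpha_2}^2\asymp\mathcal I_{\alpha_2}$, and Lemma A.5 completes the proof.

If $R\ge R_1$, take $\tau=R$ and use (A.13). It remains to note that
$$\frac{\iota_\alpha^2}{R^8v_\alpha}\ge c\min\big\{\mathcal I_\alpha(R),\ \Delta t^{1-\alpha}R^{-2\alpha-6}\big\}\ge c\,\mathcal I_\alpha^* .$$
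The last step uses $R^2\le4\Lambda\ell$, and also (2.3) when $R<\rho$.

Finally, the conditioned laws determine every $\phi_{g_j}^\Theta$. The identifiability statement therefore follows from Lemma A.5. ∎

## Appendix B. Proof of Theorems 3.2 and 3.3

We need a bound on the sampling error and a uniform resolvent estimate.

**Lemma B.1.** *Let $g$ be bounded and supported in $B_\rho$, and suppose $\sup_xm_{g^2}\le v$. Then $\Xi_g=S_g-\mathbb ES_g$ satisfies $\mathbb E\|\Xi_g\|_{\mathcal B}^2\le Cv/n$.*

*Proof.* It suffices to take the supremum over dyadic $K$. Put $Y_i=g(Z_i)\delta_{x_i}-\mathbb ES_g$. Then
$$\frac{\|\Pi_K\Xi_g\|_0^2}{K^d}=\frac1{n^2K^d}\sum_i\|\Pi_KY_i\|_0^2+\frac1{n^2K^d}\sum_{i\ne j}(\Pi_KY_i,\Pi_KY_j)_0 .$$
For every $K$, the first term is at most $Cn^{-2}\sum_i\big(g(Z_i)^2+\mathbb Eg(Z_i)^2\big)$. This has expectation at most $Cv/n$.

In the second term, summands belonging to distinct unordered pairs are centred and uncorrelated. Each is the doubly centred version of
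$$g(Z_i)g(Z_j)\sum_{|p|\le K}e^{ip\cdot(x_i-x_j)}.$$
By (2.1) and Parseval's identity, its second moment is at most $Cv^2K^d$. The second term thus has expected absolute value at most $Cvn^{-1}K^{-d/2}$. This is summable over dyadic $K$. ∎

**Lemma B.2.** *For integers $|k|\le s-2$, the resolvent $(\beta-\mathcal L)^{-1}:H^k\to H^{k+2}$ is bounded uniformly on $\mathcal F$. Moreover, for integers $-d\le j\le2$,*
$$\|\delta V\|_j\le C\big(\|\delta b\|_{j-2}+\|\delta D_{\rm o}\|_{j-2}+\|\delta D_{\rm f}\|_{j-2}+|\delta\alpha|\big).\tag{B.1}$$

*Proof.* The nonlocal term has order at most $2\alpha_+<2$. Standard elliptic estimates for $\mathcal L$ and $\mathcal L^*$, with duality and interpolation, give the first claim for $\mathcal R_0=(\beta_0-\mathcal L)^{-1}$ when $\beta_0$ is a large constant. The Markov resolvent $\mathcal R=(\beta-\mathcal L)^{-1}$ has norm at most $1/\beta$ on $C(\mathbb T^d)$. Iterating the resolvent identity gives
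$$\mathcal R=\sum_{i=0}^{2s-1}(\beta_0-\beta)^i\,\mathcal R_0^{i+1}+(\beta_0-\beta)^{2s}\,\mathcal R_0^s\,\mathcal R\,\mathcal R_0^s .$$
Since $\mathcal R_0^s$ maps both $H^k$ and $L^2$ into $H^s\subset C(\mathbb T^d)$, the first claim follows.

In particular, $\|V\|_s\le C$. So $\nabla V$, $\nabla^2V$, $(-\Delta)^{\alpha'}V$ and $\partial_{\alpha'}(-\Delta)^{\alpha'}V$ are bounded in $H^{s-2}\subset C^{d+2}$, uniformly for $\alpha'\in[\alpha_-,\alpha_+]$. They are therefore bounded multipliers on $H^{j-2}$. Now (B.1) follows from
$$V_1-V_2=(\beta-\mathcal L_1)^{-1}(\mathcal L_1-\mathcal L_2)V_2.\tag{B.2}$$
∎

**Proof of Theorem 3.2.** Put $\mathsf N=\|\Xi_\chi\|_{\mathcal B}+\|\Xi\|_{(\alpha)}$. By Lemma B.1 and (A.12), $\mathbb E\mathsf N^2\le C/n$. For every $\Theta'$,
$$S_g-\phi_g^{\Theta'}S_\chi=c_w^{-1}\mu\,m_\chi^\Theta\big(\phi_g^\Theta-\phi_g^{\Theta'}\big)+\Xi_g-\phi_g^{\Theta'}\Xi_\chi .\tag{B.3}$$
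Taking $\Theta'=\Theta$ and using (A.12) gives $\mathcal Q(\Theta)\le C\mathsf N$. Hence $\mathcal Q(\widehat\Theta)\le C\mathsf N+n^{-1/2}$.

Now take $\Theta'=\widehat\Theta$, and put $\bar\alpha=\max(\alpha,\widehat\alpha)$. The norms $\|\cdot\|_{(\alpha)}$ decrease in $\alpha$, and $c_w/(\mu m_\chi^\Theta)$ is bounded in $H^N$. So (B.3) and (A.12) give
$$\|\phi^\Theta-\phi^{\widehat\Theta}\|_{(\bar\alpha)}\le C\big(\mathcal Q(\widehat\Theta)+\mathsf N\big)\le C(\mathsf N+n^{-1/2}).\tag{B.4}$$
Apply Theorem 3.1 and use $\mathcal I_{\bar\alpha}^*\ge\mathcal I_\alpha^*$. ∎

**Proof of Theorem 3.3(a).** For small $\Delta t$,
$$\ell(n\mathcal I_\alpha^*)^{-1/2}\le\ell(n\mathcal I_\alpha)^{-1/2}+(n\Delta t)^{-1/2}.$$
The $H^{-d}$ bound now follows from Theorem 3.2, (3.1), (B.1) and the a priori bound $\|\widehat V-V\|_s\le C$.

Let $j\in\{0,1\}$ satisfy $j<2-d/2$. For $K\le1/h$ we have $\|\Pi_Kf\|_0\le2K^{d/2}\|f\|_*$. Summing dyadically up to frequency $1/h$ gives
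$$\|f\|_{j-2}\le C\|f\|_*+Ch^{s+1}\|f\|_s .$$
If $n\le\Delta t^{-s}$, then $h^{s+1}\le(n\Delta t)^{-1/2}$, so (B.1) gives the bound in $H^j$. Take $j=0$ for $d\le3$. For $d=1$, take $j=1$ and use $H^1\subset L^\infty$. ∎

**Proof of Theorem 3.3(b).** We use Le Cam's two-point bound [16, Chapter 2]. Suppose that two laws of one observation are at Hellinger distance at most $c_0n^{-1/2}$, for a small absolute constant $c_0$. Then under one of them, every estimator has expected error at least a fixed fraction of the distance between the two targets.

Fix $p\ne0$ for which the Fourier coefficient $r_p$ is nonzero. For constant coefficients with $D_{\rm o}=\Lambda I$, the corresponding coefficient of $V$ is
$$V_p=\frac{r_p}{\beta-ib\cdot p+\Lambda|p|^2+D_{\rm f}|p|^{2\alpha}},\tag{B.5}$$
and $\|\delta V\|_{-d}\ge c|\delta V_p|$. Also $Z_i$ is independent of $x_i$. Its density is the normalized restriction to $B_\rho$ of the uncensored density $f$.

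Take $\Theta_0=(0,\Lambda I,1,\alpha)$, with density $f_0$, and put $\gamma=\gamma_{\Lambda I}$. Let $Y$ be the stable part of the scaled increment. It is symmetric and tends to zero in probability as $h\to0$, uniformly in $\alpha$. Therefore
$$f_0(z)=\gamma(z)\,\mathbb E\Big[\cosh\Big(\frac{z\cdot Y}{2\Lambda}\Big)e^{-|Y|^2/4\Lambda}\Big]\ge c\,\gamma(z).$$
In particular $\int_{B_\rho}f_0\ge c$. The Hellinger distance $H$ between the censored laws arising from $f_0$ and $f$ thus satisfies
$$H^2\le C\int_{B_\rho}\big(\sqrt f-\sqrt{f_0}\big)^2\le C\int_{B_\rho}\frac{(f-f_0)^2}\gamma .\tag{B.6}$$

*Step 1: the drift.* A constant drift $b$ translates $f_0$ by $hb$. Convolution does not increase Hellinger distance, so the first inequality in (B.6) gives $H\le Ch|b|$. Take $b$ parallel to $p$ with $|b|=c\min\{1,(n\Delta t)^{-1/2}\}$. By (B.5), the risk is at least $c\min\{1,(n\Delta t)^{-1/2}\}$. In view of (2.3), this completes the proof when $\rho>\sqrt{4\Lambda\ell}$.

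*Step 2: the jumps.* Let $\rho\le\sqrt{4\Lambda\ell}$, and take $\tau=\max(\rho,1)$. Consider
$$\Theta_{\alpha'}=\big(0,\ \Lambda I,\ \iota_\alpha/\iota_{\alpha'},\ \alpha'\big),\qquad\alpha'\in[\alpha_-,\alpha_+],\quad|\alpha'-\alpha|\le c/\ell .$$
Along this path, the scaled Lévy density at radius $\tau$ is constant. By (A.8), the path lies in $\mathcal F$ for small $c$. The density of the scaled increment is $f_{\alpha'}=\exp(\iota_\alpha\mathcal J_{\alpha'})\gamma$. Fourier inversion gives, uniformly in $z$,
$$\partial_{\alpha'}f_{\alpha'}=\iota_\alpha\,\partial_{\alpha'}\mathcal J_{\alpha'}\gamma+O(\iota_\alpha^2\tau^4),\qquad|\partial_{\alpha'}\mathcal J_{\alpha'}\gamma|\le C\tau^2 .\tag{B.7}$$

We claim that
$$|\partial_{\alpha'}\mathcal J_{\alpha'}\gamma(z)|\le C\tau^{-d}\Big(\frac{\tau-|z|}\tau+\frac1{\tau^2}\Big)\qquad\text{for }\tau/2\le|z|\le\tau .\tag{B.8}$$
Split $\gamma$ into $\gamma\chi_0(\cdot/\tau)$ and a remainder. The remainder has $[\,\cdot\,]\le C\tau^{-d-4}$, so it contributes $O(\tau^{-d-2})$. The first piece vanishes near $z$. It contributes its convolution with
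$$\mathcal K(y)=2\tau^{2\alpha'}|y|^{-d-2\alpha'}\log(\tau/|y|).$$
We have $|\mathcal K(z)|\le C\tau^{-d-1}(\tau-|z|)$, and $|\nabla^2\mathcal K|\le C\tau^{-d-2}$ on $\tau/4\le|y|\le2\tau$. Expand $\mathcal K$ about $z$ to second order. The linear term integrates to zero by symmetry, which proves (B.8).

For $t=\tau-|z|\in[0,\tau/2]$ we have $|z|^2\le\tau^2-\tau t$. Using (B.7) on $B_{\tau/2}$ and (B.8) outside it,
$$\begin{aligned}\int_{B_\tau}\frac{|\partial_{\alpha'}\mathcal J_{\alpha'}\gamma|^2}{\gamma}&\le C\tau^{d+4}e^{\tau^2/16\Lambda}+C\tau^{-d-1}e^{\tau^2/4\Lambda}\int_0^\infty\Big(\frac t\tau+\frac1{\tau^2}\Big)^2e^{-\tau t/4\Lambda}dt\\&\le C\tau^{-d-6}e^{\tau^2/4\Lambda}.\end{aligned}$$
The error term in (B.7) is negligible, because $\iota_\alpha\tau^C\to0$. Hence
$$\int_{B_\rho}\frac{|\partial_{\alpha'}f_{\alpha'}|^2}{\gamma}\le C\iota_\alpha^2\,\tau^{-d-6}e^{\tau^2/4\Lambda}\le C\,\mathcal I_\alpha .$$
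Integrating along the path and using (B.6) gives $H\le C|\alpha'-\alpha|\sqrt{\mathcal I_\alpha}$.

Choose $|\alpha'-\alpha|=c\min\{\ell^{-1},(n\mathcal I_\alpha)^{-1/2}\}$. This proves the bound for the exponent. By (A.8), for small $h$ the logarithm of $D_{\rm f}|p|^{2\alpha'}$ changes along the path by at least $\ell|\alpha'-\alpha|/4$. So (B.5) gives
$$|\delta V_p|\ge c\min\{1,\ \ell(n\mathcal I_\alpha)^{-1/2}\}.$$
Together with Step 1, this gives the lower bound $c\,\mathcal E_\alpha$. ∎

## Appendix C. Proof of Theorem 3.4

Here $\delta$ denotes the value at $\Theta$ minus the value at $\widehat\Theta$, and $\langle\cdot,\cdot\rangle$ is the pairing on $\mathbb T^d$. Put
$$F=U\nabla V/\mu,\qquad\widehat F=\widehat U\nabla\widehat V/\widehat\mu .$$
The hypotheses imply $R\to\infty$ and $\mathcal I_\alpha^*/(\ell^2\Delta t)\to\infty$.

*Step 1: the plug-in error.* By Theorem 3.2,
$$\|\delta b\|_*=O_P\big((nh^2)^{-1/2}\big),\qquad\|\delta D_{\rm o}\|_*+\|\delta D_{\rm f}\|_*+|\delta\alpha|=o_P\big((nh^2)^{-1/2}\big).\tag{C.1}$$
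By (A.6), $m_{\chi_0(\cdot/R)}\to1$ uniformly, so $c_w\to1$. Lemma B.1 then gives $\|\widehat\mu-\mu\|_{\mathcal B}\to0$ in probability.

The a priori $C^s$ bounds upgrade the convergence of $\widehat\mu$ and of the coefficients to $C^{s-1}$. By Lemma B.2, its dual form and the resolvent identity, $\widehat V$ and $\widehat U$ converge in $L^2$ and remain bounded in $H^{s-2}$. Interpolation gives $\widehat V\to V$ in $H^{N+2}$ and $\widehat F\to F$ in $H^N$, in probability. From (B.2), (3.1) and (C.1),
$$\Psi(\Theta)-\Psi(\widehat\Theta)=\int U(\mathcal L_\Theta-\mathcal L_{\widehat\Theta})\widehat V=\int U\nabla V\cdot\delta b+o_P\big((nh^2)^{-1/2}\big).\tag{C.2}$$

*Step 2: the correction term.* Take $\tau=1$, and label $\Theta,\widehat\Theta$ in the order of their exponents. Exchanging the labels changes the sign of both $\delta m_G$ and $\delta b$, so the order does not affect what follows. Lemma A.5 and (B.4) give
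$$\|\delta m_\chi\|_{\mathcal B}+\sum_l\|\theta_l\|_*=O_P(n^{-1/2}).$$

The functions $\nabla^2G$ and $\nabla G-I$ are bounded and vanish on $B_{R/8}$. Scaling and oddness of $G$ give
$$|\mathcal J_\alpha G(z)|+|\partial_\alpha\mathcal J_\alpha G(z)|\le CR^{-2\alpha_-}(\log R)\,|z| .$$
Since $[G]\le CR^C$, Lemma A.4 now yields
$$\delta m_G=h\operatorname{Op}(\mathsf t)\,\delta b+o_P(n^{-1/2})\ \text{ in }\mathcal B,\qquad\mathsf t(x,\eta)=\int_0^1e^{-ta_1(x)[\eta]}dt .$$

We have $\|\mathsf t(\cdot,\eta)-1\|_N\le C\min(1,|\eta|^2)$. The Fourier coefficients of $\delta b$ satisfy $|\delta b_p|\le C\langle p\rangle^{d/2}\langle hp\rangle^2\|\delta b\|_*$. Hence, for any $F'\in H^N$,
$$|\langle F',(\operatorname{Op}(\mathsf t)-1)\delta b\rangle|\le Ch^2\|F'\|_N\|\delta b\|_*\sum_p\langle p\rangle^{d/2+2-N}\le Ch^2\|F'\|_N\|\delta b\|_* .$$
Because $G$ is odd, (A.6) gives $\|\phi_G^{\widehat\Theta}\|_N\to0$. It also gives $m_{|G|^2}\le C$, so $\|\Xi_G\|_{\mathcal B}=O_P(n^{-1/2})$ by Lemma B.1. Inserting these bounds into (A.11) and (B.3), we obtain
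$$\big\langle\widehat F,\ S_G-\phi_G^{\widehat\Theta}S_\chi\big\rangle=h\int U\nabla V\cdot\delta b+\langle F,\Xi_G\rangle+o_P(n^{-1/2}).$$
After division by $h$, the first term cancels the plug-in error (C.2). Therefore
$$\sqrt{n\Delta t}\,\big(\widehat\Psi-\Psi(\Theta)\big)=\frac1{\sqrt n}\sum_{i=1}^n\Big(F(x_i)\cdot G(Z_i)-\mathbb E\big[F(x_i)\cdot G(Z_i)\big]\Big)+o_P(1).$$

By (A.6), the summands have bounded fourth moments, and their variance tends to $2\int a[F]\,\mu=\sigma_*^2$. Lyapunov's central limit theorem gives the stated limit. All the estimates used are uniform on $\mathcal F$. They apply unchanged along the drifts $b+k/\sqrt{n\Delta t}$, which proves regularity.

*Step 3: optimality.* Consider the experiment with continuously observed paths $X^{(1)},\dots,X^{(n)}$. By Girsanov's theorem, the log-likelihood ratio of $b+k/\sqrt{n\Delta t}$ against $b$ is
$$\frac1{\sqrt{n\Delta t}}\sum_i\int_0^{\Delta t}(\Sigma^{-1}k)(X_t^{(i)})\cdot dW_t^{(i)}-\frac1{2n\Delta t}\sum_i\int_0^{\Delta t}|\Sigma^{-1}k|^2(X_t^{(i)})\,dt .$$
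The law of large numbers and the martingale central limit theorem give local asymptotic normality, with squared norm $\|k\|^2=\int(2a)^{-1}[k]\,\mu$.

By (B.2), the derivative of $\Psi$ in the direction $k$ is $\int U\nabla V\cdot k$. In this Hilbert space it is represented by $k_*=2aF$, and $\|k_*\|^2=\sigma_*^2$. The convolution theorem [17, Theorem 3.11.2] states that, in such an experiment, the limit law of any regular estimator is the convolution of $\mathcal N(0,\|k_*\|^2)$ with some probability measure. Its variance is therefore at least $\sigma_*^2$. ∎
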